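# Gaussian Process Bandits for Labelled Trees: the Optimal Regret at Polynomial Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a good path in a tree of depth $D$ whose nodes carry labels from a fixed finite set. The reward function is drawn from a Gaussian process that generalises between nodes with similar labels, and only noisy rewards of complete paths are observed. For every $k\ge2$ and every budget $D^k\ll T\ll D^{k+1}$, we determine the Bayes-optimal reward and regret to leading order as $D\to\infty$.

The answer is a piecewise Parisi formula: the kernel is replaced by its degree-$k$ Taylor polynomials on the pieces of a partition, and the order parameter need only be monotone on each piece. The impossibility half holds for all algorithms, even those making exact linear measurements, so it also gives the optimal query–energy trade-off for Ising and Potts-type mixed spin glasses in this range. For a Gaussian kernel of small width, the formula reduces to an explicit entropy curve.

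## 1. Introduction

We begin with the tree search problem and the Gaussian process (GP) model behind this work. We then review what is known about optimising such processes in high dimension, and state our results.

### 1.1 Context

**Tree search with a GP prior.** Dorard and Shawe-Taylor (2010) treat the $B^D$ paths of a tree as the arms of one bandit problem, with a GP prior on the rewards. They stress that realistic budgets $T$ are far below $B^D$, and they study how the regret depends on the kernel width. Their $\sqrt T$ bounds for linear and Gaussian kernels carry a factor $B^{D/2}$, so they leave open what can be achieved when $T$ is polynomial in $D$.

**Labelled nodes.** Their kernels share information only between paths with a common prefix. As an extension, they propose labelling nodes by feature vectors and multiplying Gaussian kernels between the labels found at each depth. They do not analyse this model, and they note that it is unclear how to run their algorithm on it. This is the model we study.

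### 1.2 Optimising Gaussian processes in high dimension

**Bandit and regression bounds.** The bound of Srinivas et al. (2010) is governed by the information gain. For a Gaussian kernel and a polynomial budget, that gain is of order $T$, and the resulting bound has the trivial order $T\sqrt D$. In kernel regression, degree-$k$ components become learnable at about $D^k$ samples (Ghorbani et al., 2021). This does not settle the search problem, where adaptivity gives access to components of every degree.

**Spin glasses.** With two labels, our reward function is a mixed $p$-spin Ising Hamiltonian. Its maximum is given by the Parisi formula, an infimum over nondecreasing functions (Talagrand, 2006; Panchenko, 2014). Following Subag (2021) and Montanari (2019), El Alaoui, Montanari and Sellke (2021) gave message-passing algorithms that reach the corresponding infimum without the monotonicity constraint, provided it is attained.

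**Hardness.** Huang and Sellke (2022) proved that Lipschitz algorithms cannot do better in even models. Sellke (2025) treats low-degree polynomials in pure spherical models, and Benning and Döring (2026) describe gradient span algorithms. These results restrict the algorithm. Addario-Berry and Maillard (2020) obtain a threshold for all query algorithms, but for prefix kernels, where disjoint subtrees have independent increments. Labels destroy that independence.

### 1.3 A piecewise Parisi formula for tree search

**Assumptions.** Let $A\subset\mathbb R^b$ be a set of $B\ge2$ unit vectors, which label the children of every node. A path is identified with the unit vector $x=D^{-1/2}(a_1,\dots,a_D)$, and we call the indices $1,\dots,D$ *sites*. The reward $f$ is a centred GP with
$$\mathbb E f(x)f(x')=\xi(\langle x,x'\rangle),\qquad \xi(q)=\sum_{p\ge0}c_pq^p .$$
Here $c_p\ge0$, $c_2>0$, and the radius of convergence exceeds 1. The product of Gaussian kernels of width $s\sqrt D$ corresponds to $\xi(q)=e^{(q-1)/s^2}$.

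Playing $x$ returns $f(x)$ plus independent Gaussian noise of fixed variance $\sigma_{\rm noise}^2\ge0$. An algorithm makes $T$ adaptive plays and outputs a path $\hat x$. Its computation is unrestricted. We write
$$V_D(T)=D^{-1/2}\sup_{\text{algorithms}}\mathbb E f(\hat x).$$

**The functional.** Fix $k\ge2$, and let $\xi_q$ be the degree-$k$ Taylor polynomial of $\xi$ at $q$. Numbers $0\le q_0\le\dots\le q_K=1$ define times $\theta_j$ and a profile $u$ by
$$\theta_0=0,\qquad \theta_{j+1}=\xi_{q_j}'(q_{j+1}),\qquad u(\theta)=\min\{q\ge q_j:\xi'_{q_j}(q)\ge\theta\}\quad\text{on }[\theta_j,\theta_{j+1}). \tag{1}$$
Note that $\theta_j\le\xi'(q_j)\le\theta_{j+1}$.

Let $\gamma\ge0$ be a step function with values $\gamma_1,\dots,\gamma_n$ on consecutive intervals of lengths $t_1,\dots,t_n$. For a Lipschitz function $\psi$, define $\mathcal C_\gamma\psi$ by applying the maps
$$\psi\mapsto\gamma_l^{-1}\log\mathbb E\exp\big(\gamma_l\,\psi(\,\cdot+\sqrt{t_l}\,g)\big),\qquad l=n,\dots,1 .$$
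Here $g$ is a standard Gaussian vector, and $\gamma_l=0$ means a plain expectation. For a finite set $S$, put $\psi_S(h)=\max_{a\in S}\langle h,a\rangle$. Finally, let
$$\boxed{E_k=\sup_{K,\ 0=q_0\le\dots\le q_K=1}\ \inf_\gamma\Big\{\mathcal C_\gamma\psi_A(0)-\frac12\int_0^{\theta_K}u\gamma\,d\theta\Big\}} \tag{2}$$
where $\gamma$ ranges over nonnegative step functions that are **nondecreasing on each** $[\theta_j,\theta_{j+1})$.

**Main results.**

**Theorem 1.** *Let $k\ge2$, $T/D^k\to\infty$ and $T/D^{k+1}\to0$. Then*
$$\boxed{V_D(T)\to E_k.}$$
*The upper bound holds even if each play is replaced by an arbitrary noiseless linear measurement of the process.*

*The limit $\mathrm{OPT}=\lim D^{-1/2}\mathbb E\max f$ exists, and the smallest expected cumulative regret over $T$ plays is*
$$T\sqrt D\,(\mathrm{OPT}-E_k+o(1)).$$
*Moreover, $0\le \mathrm{OPT}-E_k\le(2\log B\sum_{p>k}c_p)^{1/2}$.*

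To describe the effect of the width, let
$$H_A(y)=\sup\big\{\mathrm{Ent}(a\mid\tau):\ \mathbb E|a-\mathbb E[a\mid\tau]|^2\le y\big\}.$$
The supremum is over random labels $a\in A$ and finite-valued variables $\tau$, and $\mathrm{Ent}$ is Shannon entropy.

**Theorem 2.** *For the Gaussian kernel, let $s\to0$ and $ks^2\to y>0$. Then $\mathrm{OPT}\to\sqrt{2\log B}$ and*
$$\boxed{E_k\to\sqrt{2H_A(y)}.}$$

For $A=\{\pm1\}$ and $y\le1$, Jensen's inequality shows that $H_A(y)$ is the binary entropy of $(1-\sqrt{1-y})/2$. Thus, for narrow kernels, a fixed fraction of the optimum costs $D^{\Theta(1/s^2)}$ plays, and Theorem 2 gives the constant in the exponent.

### 1.4 Outline of this paper

Section 2 describes the algorithm and the results we use. Section 3 identifies (2) with the best sum of a sequence of local ground states. Section 4 shows that the algorithm collects this sum and that no algorithm collects more. Section 5 discusses the result and its limits.

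## 2. The algorithm

We first fix notation and describe the search procedure. We then collect the background needed for its analysis.

### 2.1 Description

#### 2.1.1 Basic notations

Asymptotic notation refers to $D\to\infty$, and constants $C,c$ do not depend on $D$.

Write $f(x)=G(\phi(x))$, where $\phi(x)=\bigoplus_p\sqrt{c_p}\,x^{\otimes p}$ and $G$ is an isonormal process on a Hilbert space $\mathcal H$. This extends $f$ to the unit ball of $\mathbb R^{bD}$. A *linear measurement* is a value $G(w)$. We include in $\mathcal H$ noise coordinates $e_t$ and infinitely many spare coordinates, so that playing $z$ at time $t$ measures $\phi(z)+\sigma_{\rm noise}e_t$.

Let $\phi_m$ be the degree-$k$ Taylor polynomial of $\phi$ at $m$. Let $R(m,x)=\phi(x)-\phi_m(x)$, and let $\nabla R$ be its derivative in $x$.

#### 2.1.2 Plans

A *plan* consists of finite-valued random *types* $\tau_0,\dots,\tau_K$ and a random label $a\in A$, such that $\tau_{j+1}$ determines $\tau_j$ and $\tau_K$ determines $a$. Put
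$$\alpha_j=\mathbb E[a\mid\tau_j],\qquad q_j=\mathbb E|\alpha_j|^2 .$$
At depth $D$, we round the probabilities of $\tau_K$ to multiples of $1/D$ and recompute these quantities, keeping the same symbols.

An *assignment* at stage $j$ gives each site a value of $\tau_j$, with exactly the prescribed frequencies. Sites with the same type form a *class*. The *centre* of the assignment is $m_j=D^{-1/2}(\alpha_j(\tau_j(i)))_{i\le D}$.

Let $\mathcal S_j$ be the set of increments $\Delta=m_{j+1}-m_j$ obtained by refining this assignment to stage $j+1$. For each increment we fix one refinement that produces it. Every $\Delta\in\mathcal S_j$ sums to zero on each class. It is therefore orthogonal to $m_0,\dots,m_j$, and $|\Delta|^2=q_{j+1}-q_j$. There are $e^{O(D)}$ assignments in all, and $m_K$ is a path.

#### 2.1.3 Path selection

Choose a batch size $n$ with $D^k\ll n\ll D^{k+1}$ and $Kn\le T$. Let $P_j$ be the projection onto the span of the vectors measured in the first $j$ batches. The thresholds $\eta_{j,D}\to0$ are chosen in Section 4.2.

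> **Algorithm 1.** Start from any stage-0 assignment. For $j=0,\dots,K-1$:
>
> 1. Play $n$ independent paths, drawing the label of each site $i$ independently from the law of $a$ given $\tau_j=\tau_j(i)$.
> 2. Call $\Delta\in\mathcal S_j$ admissible if $\|P_{j+1}\nabla R(m_j,m_j+\Delta)\|_{HS}^2\le\eta_{j,D}D$.
> 3. Refine by the admissible $\Delta$ that maximises the posterior mean of $f(m_j+\Delta)$. If there is none, refine arbitrarily.
>
> Output $m_K$.

The admissibility test keeps part of the gradient at the next centre unobserved, so that the next stage can use it.

### 2.2 Theoretical background

**Gaussian suprema.** We use two standard facts.

**(G1)** Apply $G$ to a fixed smooth expression in $\phi$ and its derivatives, whose arguments are boundedly many points of the unit ball. The supremum of the resulting field, and of each of its derivatives in operator norm, has mean $O(\sqrt D)$ and variance $O(1)$. This follows from Dudley's bound and Gaussian concentration. By Jensen's inequality, the resulting $L^2$ bounds pass to posterior means.

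**(G2)** Let $P$ project onto adaptively chosen measurements, and let $\Pi$ be $P$ or $I-P$. For any random element $w^*$ of a fixed finite set $\mathcal W\subset\mathcal H$,
$$|\mathbb E\,G(\Pi w^*)|\le\big(2\log|\mathcal W|\;\mathbb E|\Pi w^*|^2\big)^{1/2}.$$
Indeed, Gram–Schmidt turns the measurements into independent standard Gaussians. Hence $\exp(\lambda G(\Pi w)-\lambda^2|\Pi w|^2/2)$ has mean one for each fixed $w$. Sum over $w$, apply Jensen's inequality and optimise $\lambda$.

**The Parisi formula.** Let $S$ be a finite set of vectors of squared norm $\delta$, and let $\zeta$ be a polynomial with nonnegative coefficients. Put
$$u_\zeta(\theta)=\min\{t\ge0:\zeta'(t)\ge\theta\},\qquad 0\le\theta\le\zeta'(\delta).$$
Let $H_M$ be a centred Gaussian field on $S^M$ with covariance $M\zeta(M^{-1}\sum_i\langle\rho_i,\rho_i'\rangle)$. For $\beta>0$,
$$\lim_{M\to\infty}\frac1{\beta M}\mathbb E\log\sum_{S^M}e^{\beta H_M}=\inf_\gamma\Big\{\mathcal C_\gamma\psi^\beta(0)-\frac12\int u_\zeta\gamma\Big\}. \tag{3}$$
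Here $\psi^\beta(h)=\beta^{-1}\log\sum_{\rho\in S}e^{\beta\langle h,\rho\rangle}$, and $\gamma$ ranges over nondecreasing step functions from $[0,\zeta'(\delta)]$ to $[0,\beta]$.

For $S=\{\pm1\}$, this is the theorem of Talagrand (2006) and Panchenko (2014). In general, it is the vector-spin formula of Chen and Mourrat (2025), which extends Panchenko (2018), applied to the covariance function $Q\mapsto\zeta(\operatorname{tr}Q)$. That function is convex on positive semidefinite matrices. The matrix order parameter then enters only through its trace, and the self-overlap correction is constant.

**Control representation.** Let $W$ be a Brownian motion in any filtration, and let $\gamma\ge0$ be a step function on $[0,\Theta]$. Then
$$\mathcal C_\gamma\psi(0)=\sup_y\mathbb E\Big[\psi\Big(W_\Theta+\int\gamma y\Big)-\frac12\int\gamma|y|^2\Big], \tag{4}$$
where $y$ ranges over bounded progressive processes (Boué and Dupuis, 1998; Auffinger and Chen, 2015).

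Call a *system* a right-continuous filtration $(\mathcal F_\theta)$, a Brownian motion $W$ for it, and a random $a\in S$. Write $\alpha(\theta)=\mathbb E[a\mid\mathcal F_\theta]$ and $Q(\theta)=\mathbb E|\alpha(\theta)|^2$. Express $\psi_S$ in (4) as a maximum over $a$. For a given $a$, the best $y$ is $\alpha$. Hence
$$\mathcal C_\gamma\psi_S(0)=\sup_{\text{systems}}\Big\{\mathbb E\langle W_\Theta,a\rangle+\frac12\int\gamma Q\Big\}. \tag{5}$$
This martingale viewpoint is that of El Alaoui et al. (2021) and Mourrat (2025).

The operator $\mathcal C_\gamma$ is monotone, and it is additive over functions of separate variables. With $c=\int\gamma$, a Gaussian shift also gives
$$\mathcal C_\gamma(\psi-\langle\cdot,\alpha\rangle)(h)=\mathcal C_\gamma\psi(h-c\alpha)-\langle h,\alpha\rangle+\tfrac c2|\alpha|^2. \tag{6}$$

### 2.3 The reward available at one stage

Let $m'$ and $m$ be successive centres, and put
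$$\Psi(\Delta)=\sum_{l=2}^k\frac{\nabla^l\phi(m)[\Delta^{\otimes l}]}{l!},\qquad \Xi_{m',m}(\Delta)=\nabla R(m',m)\Delta+\Psi(\Delta).$$
Then
$$\phi(m+\Delta)-\phi(m)=\nabla\phi_{m'}(m)\Delta+\Xi_{m',m}(\Delta)+R(m,m+\Delta). \tag{7}$$
At stage 0 there is no $m'$, and we set $\phi_{m'}=0$ and $R(m',\cdot)=\phi$.

Suppose that $|m'|^2=q_{j-1}$, $|m|^2=q_j$, $m-m'\perp m'$, and $\Delta,\Delta'\perp m,m'$. With $v_j=\xi'(q_j)-\theta_j$, we claim that
$$\langle\nabla R(m',m)\Delta,\nabla R(m',m)\Delta'\rangle=\langle\nabla R(m',m)\Delta,\phi_m(m+\Delta')-\phi(m)\rangle=v_j\langle\Delta,\Delta'\rangle, \tag{8}$$
$$\langle\Xi_{m',m}(\Delta),\Xi_{m',m}(\Delta')\rangle=\zeta_j(\langle\Delta,\Delta'\rangle),\qquad \zeta_j(t)=\xi_{q_j}(q_j+t)-\xi(q_j)-\theta_jt. \tag{9}$$

To see this, note that $\langle\phi(m+y),\phi(m+y')\rangle=\xi(q_j+\langle y,y'\rangle)$ for $y,y'\perp m$. Taylor terms of different degrees are therefore orthogonal, and the term of degree $l$ has kernel $\xi^{(l)}(q_j)\langle y,y'\rangle^l/l!$.

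The same argument at $m'$ shows that, on the hyperplane $m'+m'^\perp$, the remainder $R(m',\cdot)$ is orthogonal to $\phi_{m'}$ and has kernel $\xi-\xi_{q_{j-1}}$. Differentiating at $m$ gives (8). It also shows that $\nabla R(m',m)\Delta\perp\Psi(\Delta')$, which gives (9).

## 3. Local ground states

Let $\nu$ be the law of a finite-valued pair $(\tau,\sigma)$, with $\sigma\in\mathbb R^b$ and probabilities that are multiples of $1/D$. Fix site types with the frequencies of $\tau$. A *configuration* is a vector $\Delta=D^{-1/2}(\sigma_i)$ for which the pairs $(\tau(i),\sigma_i)$ have empirical law $\nu$. For a centred Gaussian field $H$ with covariance $\zeta(\langle\Delta,\Delta'\rangle)$, define
$$\Gamma_D(\zeta,\nu)=D^{-1/2}\,\mathbb E\max_\Delta H(\Delta).$$
For a plan, let $\nu_j$ be the law of $(\tau_j,\alpha_{j+1}-\alpha_j)$. Its configurations form the set $\mathcal S_j$.

We work on a fixed finite sample space and with bounded degree. By (G1), $\Gamma_D$ is continuous in the coefficients, the probabilities and the values of $\sigma$, uniformly in $D$. Convergence of data below means convergence of these numbers.

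### 3.1 Bounds for one stage

**Lemma 3.** *Let $(\zeta_D,\nu_D)\to(\zeta,\nu)$, and put $\delta=\mathbb E|\sigma|^2$ and $L=\zeta'(\delta)$. Suppose that $\sigma$ takes at most $J$ values for each type.*

*(a) For any function $w(\tau,\sigma)$ and nondecreasing step function $\gamma\ge0$ on $[0,L]$,*
$$\limsup\Gamma_D(\zeta_D,\nu_D)\le\mathbb E\,\mathcal C_\gamma\psi_\tau(0)-\mathbb Ew-\frac12\int u_\zeta\gamma,$$
*where $\psi_\tau(h)=\max_\sigma[\langle h,\sigma\rangle+w(\tau,\sigma)]$.*

*(b) Realise $(\tau,\sigma)$ on a filtered space with a Brownian motion $W$, with $\tau$ measurable at time 0. Suppose that*
$$\int_t^L\big(\mathbb E|\mathbb E[\sigma\mid\mathcal F_\theta]|^2-u_\zeta(\theta)\big)d\theta\ge-\epsilon\qquad\text{for all }t\in[0,L].$$
*Then $\liminf\Gamma_D(\zeta_D,\nu_D)\ge\mathbb E\langle W_L,\sigma\rangle-\sqrt{2\epsilon\log J}$.*

**Proof.** The case $\delta=0$ is immediate. Otherwise, choose laws $\nu^n\to\nu$ whose probabilities are multiples of $1/n$, rescaling $\sigma$ by $1+o_n(1)$ to preserve $\delta$. Let $S_n\subset\mathbb R^{bn}$ be the set of unnormalised configurations on $n$ sites. Its elements have squared norm $n\delta$.

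When $n$ divides $D$, the product $S_n^{D/n}$ is a subset of the configurations of $\nu^n$. By multinomial estimates, it contains a fraction at least $(n+1)^{-CD/n}$ of them. Permutations within classes act transitively on configurations and preserve the law of $H$. Choosing permutations at random therefore covers all configurations with $\exp(CD(\log n)/n+o(D))$ copies of the product. By Gaussian concentration, restricting to the product changes $\Gamma_D$ by at most $C\sqrt{(\log n)/n}+o(1)$.

Apply (3) to $S_n$ and the polynomial $n\zeta(\cdot/n)$. On each side of (3), replacing the logarithmic sum by a maximum subtracts between $0$ and $\beta^{-1}n\log J$. Hence every limit point of $\Gamma_D(\zeta_D,\nu_D)$ is within $\beta^{-1}\log J+o_n(1)$ of
$$\inf_{\gamma\le\beta}\Big\{\frac1n\mathcal C_\gamma\psi_{S_n}(0)-\frac12\int u_\zeta\gamma\Big\}. \tag{10}$$

For (a), the sum of $w$ over the sites is constant on $S_n$. Add and subtract it, and then maximise separately at each site. Use the additivity of $\mathcal C_\gamma$, and let $n\to\infty$ and then $\beta\to\infty$.

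For (b), place at each site an independent copy of the given realisation, conditioned on that site's type. By the law of large numbers, the resulting vector of spins is at mean squared distance $o(n)$ from a random element of $S_n$. Use that element in (5). Since $\gamma$ is a positive combination of indicators $1_{[t,L]}$ with total weight at most $\beta$, (10) is at least
$$\mathbb E\langle W_L,\sigma\rangle-\beta\epsilon/2-o_n(1).$$
Optimising $\beta$ finishes the proof. ∎

### 3.2 Summing over the stages

A plan *started from the origin* is a plan indexed by $1,\dots,K$, preceded by a trivial type $\tau_0$ and by $\alpha_0=0$, $q_0=0$. Its first increment need not have mean zero.

**Proposition 4.** *For plans started from the origin, with fixed $K$ and a bounded number of types,*
$$\limsup_D\ \sup_{\text{plans}}\sum_j\Gamma_D(\zeta_j,\nu_j)\le E_k.$$

**Proof.** By compactness, we may assume that the plans converge. Take any $\gamma$ allowed in (2) for the limiting partition. Let $\psi_j$ be obtained from $\psi_A$ using the part of $\gamma$ on $[\theta_j,\theta_K]$. As in the generalised TAP calculus of Chen, Panchenko and Subag (2023), consider the conjugates
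$$\Lambda_j(\alpha)=\inf_h[\psi_j(h)-\langle h,\alpha\rangle].$$
Since $\psi_j\ge\psi_A$, these are finite on $\operatorname{conv}A$, and $\Lambda_K=0$ there.

At stage $j$, write $\alpha=\alpha_j(\tau)$ and $c=\int_{\theta_j}^{\theta_{j+1}}\gamma$. Apply Lemma 3(a) with
$$w(\tau,\sigma)=\Lambda_{j+1}(\alpha+\sigma)+\langle y_\tau+c\alpha,\sigma\rangle.$$
For $j\ge1$, take $y_\tau$ nearly attaining $\Lambda_j(\alpha)$. For $j=0$, take $y_\tau=0$. In both cases $\mathbb Ew=\mathbb E\Lambda_{j+1}(\alpha_{j+1})$.

With $h'=h+y_\tau+c\alpha$, we have $\psi_\tau(h)\le\psi_{j+1}(h')-\langle h',\alpha\rangle$. By (6), the operator for this stage therefore satisfies
$$\mathcal C_\gamma\psi_\tau(0)\le\psi_j(y_\tau)-\langle y_\tau,\alpha\rangle-\tfrac c2|\alpha|^2.$$
Also $\mathbb E|\alpha|^2=q_j$ and $u_{\zeta_j}(\theta)=u(\theta_j+\theta)-q_j$. Thus
$$\limsup\Gamma_D(\zeta_j,\nu_j)\le\mathbb E\Lambda_j(\alpha_j)-\mathbb E\Lambda_{j+1}(\alpha_{j+1})-\frac12\int_{\theta_j}^{\theta_{j+1}}u\gamma,$$
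where the first term is replaced by $\psi_0(0)$ when $j=0$. The sum telescopes to the expression in braces in (2). Take the infimum over $\gamma$. ∎

### 3.3 Constructing a nearly optimal plan

**Proposition 5.** *For every $\epsilon>0$, some plan satisfies $\liminf_D\sum_j\Gamma_D(\zeta_j,\nu_j)\ge E_k-\epsilon$.*

**Proof.** Fix a partition in (2). Let $e$ be its inner infimum, and let $\Theta=\theta_K$. We construct plans whose values approach or exceed $e$.

*Duality.* Consider the set of pairs $(\mathbb E\langle W_\Theta,a\rangle,Q)$ arising from systems with $S=A$. It is convex, since systems can be mixed by a coin tossed at time 0.

It is also compact in $\mathbb R\times L^1[0,\Theta]$. Indeed, the joint laws of $W$, $a$ and $(\alpha(\theta))_{\theta\in\mathbb Q}$ are tight. Weak limits preserve the independence of Brownian increments from the past, the conditional expectation identities and the second moments. Passing to the right-continuous filtration changes the monotone function $Q$ only at its jumps.

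By (5) and Sion's minimax theorem, some system satisfies
$$\mathbb E\langle W_\Theta,a\rangle+\tfrac12\int\gamma(Q-u)\ge e\qquad\text{for all allowed }\gamma.$$
Here $e\ge0$, as a constant label shows. The allowed $\gamma$ form a cone, so
$$\mathbb E\langle W_\Theta,a\rangle\ge e,\qquad\int_t^{\theta_{i+1}}(Q-u)\ge0\quad\text{for }t\in[\theta_i,\theta_{i+1}]. \tag{11}$$
Reveal $a$ at time $\Theta$, and continue $W$ independently afterwards.

Since $c_2>0$, we have $u(\theta)\to q_{i+1}$ as $\theta\uparrow\theta_{i+1}$ whenever $q_{i+1}>q_i$. It follows from (11) and the monotonicity of $Q$ that $Q(\theta_i)\ge q_i$ for all $i$.

*Moving the partition.* We now turn these inequalities into equalities. Start with $\theta'_0=0$. Given $\theta_j'\in[\theta_i,\theta_{i+1})$, put $q_j'=Q(\theta'_j)\ge q_i$ and $\chi=\xi'_{q'_j}$.

The derivatives of $\xi$ are nonnegative, so $\chi\ge\xi'_{q_i}$ on $[q_j',1]$. Hence $\chi(Q(\theta_{i+1}))\ge\theta_{i+1}$. The bounded nondecreasing map $\chi\circ Q$ therefore has a least fixed point $\theta'_{j+1}\ge\theta_{i+1}$. After at most $K$ steps, the time reaches $\Theta$ or beyond and $q'_j=1$.

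By construction, the $\theta'_j$ are the times associated by (1) with the $q'_j$. Let $u'$ be the new profile. It satisfies

- $u'\le Q$ on $[\theta_{i+1},\theta'_{j+1})$, because $\chi(Q(\theta))>\theta$ there;
- $u'\le\max(q_j',u)$ on $[\theta'_j,\theta_{i+1})$, where also $Q\ge q_j'$.

Since $u$ is nondecreasing, the integral inequalities (11) hold for the new times and profile.

*Rounding.* Divide the unit ball of $\mathbb R^b$ into at most $(C/\eta)^b$ cells of diameter $\eta$, with $\eta$ small enough to separate the labels. Let $\tau_j$ list the cells of $\alpha(\theta'_0),\dots,\alpha(\theta'_j)$. This defines a plan with $|\alpha_j-\alpha(\theta_j')|\le\eta$.

Its times and local profiles differ from the unrounded ones by $O(\eta)$, since $\xi''\ge2c_2$. Apply Lemma 3(b) at stage $j$, with $W$ restarted at $\theta'_j$. It gives
$$\liminf\Gamma_D(\zeta_j,\nu_j)\ge\mathbb E\langle W_{\theta'_{j+1}}-W_{\theta'_j},a\rangle-C\sqrt{\eta\log(1/\eta)}.$$
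The main terms sum to $\mathbb E\langle W_\Theta,a\rangle\ge e$. Let $\eta\to0$. ∎

## 4. Tree search bounds

Both bounds rest on one fact: $o(D^{k+1})$ measurements cannot see Taylor terms of degree above $k$ in a direction that is still unpredictable. We prove this first.

### 4.1 Unpredictable directions

*Advice* means a random variable with $e^{o(D)}$ possible values. A random vector $r\in\mathbb R^{bD}$ with $|r|\le2$ is *unpredictable* given a $\sigma$-field $\mathcal F$ if
$$\mathbb E\big|\mathbb E[r\mid\mathcal F,Y]\big|^2\to0\qquad\text{for every advice }Y.$$
All these objects are sequences indexed by $D$. Unpredictability is preserved by shrinking $\mathcal F$, by adding advice to it, and by taking differences of vectors.

**Lemma 6.** *Let $r$ be unpredictable given $\mathcal F$, and let $l\ge1$.*

*(a) $\mathbb E[r^{\otimes l}\mid\mathcal F]\to0$ in $L^2$.*

*(b) Let $L$ be an $\mathcal F$-measurable linear map from $l$-tensors to a Hilbert space, with deterministic bounds $\|L\|\le C$ and $\|L\|_{HS}^2=o(D^l)$. Then $Lr^{\otimes l}\to0$ in $L^2$.*

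**Proof.** (a) The case $l=1$ is part of the definition. Let $\Sigma=\mathbb E[rr^\top\mid\mathcal F]$, with top eigenvector $e$. Using the sign of $\langle r,e\rangle$ as advice gives $\mathbb E|\langle r,e\rangle|\to0$. Hence $\mathbb E\|\Sigma\|\to0$. For $l\ge2$ and a conditionally independent copy $r'$,
$$\big|\mathbb E[r^{\otimes l}\mid\mathcal F]\big|^2=\mathbb E[\langle r,r'\rangle^l\mid\mathcal F]\le C\operatorname{tr}\Sigma^2\le C\|\Sigma\|.$$

(b) We use induction on $l$, starting from the trivial case $l=0$, and a covering argument of Latała (2006). For a nonempty set $I$ of tensor slots, define a map on the remaining slots by
$$L_Iw=D^{-|I|/2}\big(L(w\otimes e)\big)_e,$$
where $e$ runs over the basis tensors of the slots in $I$. Its operator norm is bounded, and $\|L_I\|_{HS}^2=o(D^{l-|I|})$. By induction, there is a sequence $\epsilon\to0$ such that, with probability $1-o(1)$, $r$ belongs to
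$$\Omega=\{y:|y|\le2,\ |L_Iy^{\otimes(l-|I|)}|^2\le\epsilon^{l+1}\text{ for all }I\ne\emptyset\}.$$

Condition on $\mathcal F$. For $y\in\Omega$, let $y_i=y+g_i/\sqrt{\epsilon D}$, with independent standard Gaussian vectors $g_i$. Then
$$\mathbb E|L(y_1\otimes\dots\otimes y_l)-Ly^{\otimes l}|^2=\sum_{I\neq\emptyset}\epsilon^{-|I|}|L_Iy^{\otimes(l-|I|)}|^2\le2^l\epsilon.$$
Thus the set of tuples $(y_i)$ whose image is within $\epsilon^{1/4}$ of $Ly^{\otimes l}$ has probability at least $1/2$. By Cauchy–Schwarz, it has probability at least $\frac14e^{-4l\epsilon D}$ under the centred Gaussian law.

These sets are disjoint for points $y$ whose images are more than $2\epsilon^{1/4}$ apart. So $e^{o(D)}$ balls of radius $2\epsilon^{1/4}$ cover $\{Ly^{\otimes l}:y\in\Omega\}$. Let the advice $Y$ name a ball containing $Lr^{\otimes l}$, if there is one. Then $Lr^{\otimes l}-L\,\mathbb E[r^{\otimes l}\mid\mathcal F,Y]\to0$ in $L^2$, and (a) finishes the proof. ∎

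Suppose now that $m$ and $x$ lie in the unit ball, and that $x-m$ is unpredictable given $\mathcal F$. Suppose also that $m$ and a projection $P$ of rank $o(D^{k+1})$ are $\mathcal F$-measurable. Then
$$\boxed{\mathbb E|PR(m,x)|^2=o(1),\qquad\mathbb E\|P\nabla R(m,x)\|_{HS}^2=o(D).} \tag{12}$$
For polynomial $\xi$, apply Lemma 6(b) to each Taylor term of $PR$ and of $D^{-1/2}P\nabla R$. These terms have degrees at least $k+1$ and $k$, respectively. For general $\xi$, truncating $\phi$ at a high degree changes $R$ and $\nabla R$ by an arbitrarily small amount, in norm and operator norm, uniformly in $D$.

### 4.2 Performance of the algorithm

**Proposition 7.** *For every plan, with suitable thresholds, Algorithm 1 satisfies*
$$\liminf D^{-1/2}\,\mathbb Ef(m_K)\ge\liminf\sum_j\Gamma_D(\zeta_j,\nu_j)-\epsilon,$$
*where $\epsilon>0$ is any prescribed accuracy.*

Fix a stage $j$ and its assignment. Abbreviate $m_j,\mathcal S_j,v_j$ to $m,\mathcal S,v$, and $\Gamma_D(\zeta_j,\nu_j)$ to $\Gamma_D$.

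#### 4.2.1 One batch learns the Taylor polynomial

We claim that, uniformly in $\Delta\in\mathcal S$ and averaging over the new batch,
$$\mathbb E|(I-P_{j+1})\phi_m(m+\Delta)|^2=o(1). \tag{13}$$

Let $p_i$ and $p_i'$ be the label laws of site $i$ before and after the refinement. The functions $\ell_i=p_i'/p_i-1$ are bounded and have mean zero under $p_i$. Hence the truncated likelihood ratio
$$\ell(z)=\sum_{|I|\le k}\prod_{i\in I}\ell_i(z_i)$$
has second moment $O(D^k)$.

For $t\in[0,1]$, let $z^t$ be a path with independent labels of laws $p_i+t(p_i'-p_i)$. It has mean $m+t\Delta$ and covariance of norm $O(1/D)$. So $\mathbb E(z^t)^{\otimes p}-(m+t\Delta)^{\otimes p}\to0$ for each $p$, uniformly in $t$.

This difference is a polynomial in $t$ of degree at most $p$, bounded by 2. By the Markov brothers' inequality, its coefficient of $t^l$ is at most $(2p^2)^l$ times its supremum. The coefficients of $t^0,\dots,t^k$ in $\mathbb E\phi(z^t)$ sum to $\mathbb E[\ell(z^0)\phi(z^0)]$. Since $\sum c_pp^{4k}<\infty$, we get
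$$\mathbb E[\ell(z^0)\phi(z^0)]=\phi_m(m+\Delta)+o(1).$$
The batch average of $\ell(z)(\phi(z)+\sigma_{\rm noise}e_t)$ lies in the range of $P_{j+1}$. Its mean squared distance from this expectation is $O(D^k/n)=o(1)$, which proves (13).

#### 4.2.2 An unpredictable near-maximiser

Let $F$ and $g$ be independent standard Gaussian vectors in $\operatorname{span}\Psi(\mathcal S)$ and $\operatorname{span}\mathcal S$. The field
$$H_{F,g}(\Delta)=\langle F,\Psi(\Delta)\rangle+\sqrt v\,\langle g,\Delta\rangle$$
has covariance $\zeta_j$. The next lemma adapts the disorder chaos argument of Chatterjee (2009).

**Lemma 8.** *For each $\epsilon>0$ there are $\omega,C>0$ such that, for large $D$, there exist a randomised rule $\Delta(F,g)\in\mathcal S$ and a compact set $\mathcal G$ of Gaussian measure at least $1/2$ with the following property. For all $F\in\mathcal G$ and $l\ge1$,*
$$\mathbb E[H_{F,g}(\Delta)\mid F]\ge\sqrt D(\Gamma_D-\epsilon),\qquad\big|\mathbb E[\Delta^{\otimes2l}\mid F]\big|^2\le(Cl/D)^{\omega l}.$$

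**Proof.** Consider Gibbs measures on $\mathcal S$ with weights $\exp(\beta\sqrt D H_{F,g})$. Take two systems whose vectors $F$ have correlation $\rho$ and whose vectors $g$ are independent. Let $O_{ab}$ be the inner product between sample $a$ of the first system and sample $b$ of the second. Put $M(\rho,\lambda)=\mathbb Ee^{\lambda DO_{11}^2}$.

At $\rho=0$, permutation symmetry makes the two samples independent and uniform on $\mathcal S$. Given one of them, their inner product has mean zero and changes by $O(1/D)$ under a transposition. Azuma's inequality for random permutations gives $M(0,\lambda_0)\le2$ for some $\lambda_0>0$.

Let $\tilde\zeta(t)=\zeta_j(t)-vt$, so that $|\tilde\zeta(t)|\le Ct^2$. Gaussian integration by parts gives
$$\partial_\rho M=\beta^2D\,\mathbb E\Big[e^{\lambda DO_{11}^2}\big(\tilde\zeta(O_{11})-\tilde\zeta(O_{12})-\tilde\zeta(O_{21})+\tilde\zeta(O_{22})\big)\Big]\le C\beta^2\partial_\lambda M.$$
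The inequality follows by rearrangement, since the four inner products have the same law.

Hence $M(\rho_0,\lambda_0/2)\le2$ for some $\rho_0=\rho_0(\beta)\in(0,1)$. At that correlation, $\mathbb EO_{11}^{2l}\le(Cl/D)^l$. By Hermite expansion in $F$, this moment is a power series in $\rho$ with nonnegative coefficients summing to at most one. Hölder's inequality therefore bounds it by $(Cl/D)^{\omega l}$ at $\rho=\rho_0^\omega$, for $0<\omega<1$.

Let $\Delta(F,g)$ be a Gibbs sample for $(\sqrt\rho F+\sqrt{1-\rho}F',g)$, with $F'$ independent. Two conditionally independent copies, given $F$, form the pair of systems above. Thus $\mathbb E|\mathbb E[\Delta^{\otimes2l}\mid F]|^2=\mathbb EO_{11}^{2l}$. Markov's inequality and a union bound over $l$ give the second claim with probability at least $7/8$, after enlarging $C$.

The nonnegative deficit $\max H_{F,g}-H_{F,g}(\Delta)$ has mean at most $C\sqrt D(\beta^{-1}+\sqrt{1-\rho})$. Also, $\mathbb E[\max H_{F,g}\mid F]$ has variance $O(1)$. Choose $\beta$ large and then $\omega$ small. The first claim then holds with probability at least $3/4$. Take for $\mathcal G$ a large compact subset of the set where both claims hold. ∎

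For $F\in\mathcal G$ and a unit vector $e$, choosing $l$ to be a small multiple of $D$ gives
$$\mathbb P(|\langle\Delta,e\rangle|\ge\kappa\mid F)\le e^{-c(\kappa)D}.$$
A union bound over the $e^{o(D)}$ values of $\mathbb E[\Delta\mid F,Y]$ shows that $\Delta$ is unpredictable given $F$.

#### 4.2.3 Proof of Proposition 7

We prove by induction that stage $j$ gains at least $\sqrt D(\Gamma_D-\epsilon-o(1))$ in expectation, and that it finds an admissible increment with probability $1-o(1)$. We do so by exhibiting a good candidate $\Delta^*$.

*A fresh field.* If $v$ has a positive limit, let $U=v^{-1/2}\nabla R(m_{j-1},m)$, restricted to $\operatorname{span}\mathcal S$. By (8), $U$ is an isometry. The induction hypothesis, or $P_0=0$ at the first stage, gives $\mathbb E\|P_jU\|_{HS}^2=o(D)$. If $v\to0$, let $U$ be an isometry into spare coordinates.

Let $U'$ be the polar factor of $(I-P_j)U$, completed with spare coordinates if necessary. It is an isometry with range orthogonal to all past measurements, and
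$$\|U'-U\|_{HS}\le2\|P_jU\|_{HS}.$$
Define $g$ by $\langle g,\Delta\rangle=G(U'\Delta)$, and put $\tilde G=G-\langle U'g,\cdot\rangle$. Given the history, $g$ is standard Gaussian and independent of $\tilde G$.

*The candidate.* Let $\tilde F$ represent $\tilde G$ on $\operatorname{span}\Psi(\mathcal S)$, and let $F^\circ$ be a nearest point of $\mathcal G$. Gaussian isoperimetry, a union bound over the $e^{O(D)}$ assignments, and $\mathbb E|g|^2=O(D)$ give
$$\mathbb E|\tilde F-F^\circ|^2=O(D).$$
Set $\Delta^*=\Delta(F^\circ,g)$. Let $\mathcal F^*$ be generated by the history, by $\tilde G$ and by the paths of the new batch. Then $\Delta^*$ is unpredictable given $\mathcal F^*$, and $P_{j+1}$ is $\mathcal F^*$-measurable.

*Its value.* Write $w^*=\phi_m(m+\Delta^*)-\phi(m)$. Then
$$G(w^*)=\tilde G(\nabla\phi(m)\Delta^*)+\langle\tilde F-F^\circ,\Psi(\Delta^*)\rangle+\langle F^\circ,\Psi(\Delta^*)\rangle+\langle U'g,w^*\rangle.$$
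The first two terms have $\mathcal F^*$-measurable coefficients of $L^2$ norm $O(\sqrt D)$. By Lemma 6(a), their means are $o(\sqrt D)$. By (8) and the bound on $U'-U$, the last term is $\sqrt v\langle g,\Delta^*\rangle+o(\sqrt D)$ in $L^1$. Lemma 8 now gives
$$\mathbb EG(w^*)\ge\sqrt D(\Gamma_D-\epsilon-o(1)).$$

*Comparison with the algorithm.* The posterior mean at $m+\Delta^*$ equals
$$f(m)+G(w^*)-G\big((I-P_{j+1})\phi_m(m+\Delta^*)\big)+G\big(P_{j+1}R(m,m+\Delta^*)\big).$$
Given the history, $\Delta^*$ is independent of the new paths, so (13) applies to it. By (13), (12) and (G2), the last two terms have mean $o(\sqrt D)$.

The second part of (12) makes $\Delta^*$ admissible with probability $1-o(1)$, provided $\eta_{j,D}\to0$ slowly enough. On that event, the algorithm's choice has at least as large a posterior mean. The complementary event costs $o(\sqrt D)$ by (G1).

This completes the induction. Sum over the stages, use $\mathbb Ef(m_0)=0$, and replace $\epsilon$ by $\epsilon/K$. ∎

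### 4.3 Algorithm-independent bound

**Proposition 9.** *Any algorithm making $T=o(D^{k+1})$ adaptive linear measurements and returning a path $x$ satisfies $\limsup D^{-1/2}\mathbb Ef(x)\le E_k$.*

We may assume that the algorithm is deterministic, and we pass to subsequences freely. We construct an observer who follows the algorithm and extracts a plan from it.

#### 4.3.1 Records

A *record* consists of advice $Y$ and measurements $Z_t=G(w_t)$, $t\le n$, in orthonormal directions. Each $w_t$, and the decision to stop, must be a function of $Y$ and the earlier outcomes. We write $\mathcal F$ for the record's $\sigma$-field and $P$ for the projection onto its directions.

The first part of the next lemma is an energy-increment form of pinning (compare Montanari, 2008).

**Lemma 10.** *(a) Along a subsequence, advice can be added to a record so that $x-\mathbb E[x\mid\mathcal F]$ is unpredictable given $\mathcal F$.*

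*(b) Let $X$ be finite-valued and $\mathcal F$-measurable. Then $G=G_0+\langle d+d',\cdot\rangle$, where $G_0$ is isonormal and independent of $X$, the vector $d=Pd$ is $\mathcal F$-measurable, and*
$$\mathbb E|d|^2\le2\,\mathrm{Ent}(X)+o(D),\qquad\mathbb E|d'|^2=o(D).$$

**Proof.** (a) Let $e_D(\epsilon)$ be the supremum of $\mathbb E|\mathbb E[x\mid\mathcal F,Y']|^2$ over variables $Y'$ with at most $e^{\epsilon D}$ values. Along a subsequence, $e_D(1/i)$ converges for every $i$, and the limits decrease to some $e$.

By diagonalisation, some advice attains $e+o(1)$. Further advice cannot raise the limit above $e$. By orthogonality of martingale increments, it therefore changes the conditional mean by $o(1)$ in $L^2$.

(b) Extend the directions predictably to an orthonormal basis. For each fixed value of $Y$, running the corresponding measurement rule produces independent standard Gaussians. Conditioning on a value of $(Y,X)$ of probability $p$ gives a law with relative entropy at most $\log(1/p)$.

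Let $Z'_t$ be the increasing transform of $Z_t$ that is standard Gaussian given $(Y,X,Z_{<t})$. The transport inequality of Talagrand (1996) and the chain rule give
$$\sum_t\mathbb E(Z_t-Z'_t)^2\le2\,\mathrm{Ent}(Y,X).$$
Put $G_0(w)=\sum_tZ'_t\langle w_t,w\rangle$. Given $(Y,X)$, this is a martingale with conditionally Gaussian increments and deterministic total variance $|w|^2$. Thus $G_0$ is isonormal and independent of $X$.

Let $d$ and $d'$ be the sums of $(Z_t-Z_t')w_t$ over $t\le n$ and $t>n$. For $t>n$, conditioning on $X$ is redundant. The same inequality without $X$ then gives $\mathbb E|d'|^2\le2\,\mathrm{Ent}(Y)=o(D)$. ∎

#### 4.3.2 The observer

Fix a small $\eta>0$, and let $K=\lceil\eta^{-3}\rceil$. We define increasing records $(\mathcal F_j,P_j)$, points $m_j$ and times $t_j$. We start with the empty record, $m_0=0$ and $t_0=t_1=0$. At stage $j$, the observer does the following.

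1. It measures all derivatives of $f$ of order at most $k$ at $m_j$. Let $P_{j,t}$ project onto the span of these, the earlier measurements, and the algorithm's first $t$ measurements.
2. If $j\ge1$, it receives as advice the largest $t_{j+1}\in[t_j,T]$ with $|P_{j,t_{j+1}}R(m_j,x)|\le\eta$. If there is none, $t_{j+1}=t_j$.
3. It runs the algorithm up to time $t_{j+1}$, receives the advice of Lemma 10(a), and sets $m_{j+1}=\mathbb E[x\mid\mathcal F_{j+1}]$.

All these projections have rank $o(D^{k+1})$. With $\Delta_j=m_{j+1}-m_j$, orthogonality gives $\sum_j\mathbb E|\Delta_j|^2\le1$. For $j\ge1$, the increment $\Delta_j=(x-m_j)-(x-m_{j+1})$ is unpredictable given $\mathcal F_j$.

*The observer finishes.* Suppose $j\ge1$ and $t_{j+1}<T$. The projection $P^+=P_{j,t_{j+1}+1}$ is $\mathcal F_{j+1}$-measurable, so (12) gives $P^+R(m_{j+1},x)\to0$. On the other hand, $|P^+R(m_j,x)|>\eta$.

Since $R$ is Lipschitz, this forces $|\Delta_j|\ge c\eta$, outside an event of probability $o(1)$. Consequently $\mathbb P(t_K<T)\le C\eta+o(1)$. When $t_K=T$ we have $m_K=x$, so (G1) gives
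$$\mathbb Ef(x)\le\mathbb Ef(m_K)+(C\sqrt\eta+o(1))\sqrt D. \tag{14}$$

Expand each increment of $f(m_j)$ by (7). The first term has mean zero: its coefficients were measured at the previous stage, and $\mathbb E[\Delta_j\mid\mathcal F_j]=0$ for $j\ge1$. It remains to bound the other two terms.

#### 4.3.3 The remainders

By (12), the default case in step 2 has probability $o(1)$. Also $P_1R(0,x)=0$. So $|P_{j+1}R(m_j,x)|\le\eta$ with probability $1-o(1)$ at every stage.

Lemma 6(a), with truncation of $\phi$, gives $\mathbb E[R(m_j,x)\mid\mathcal F_{j+1}]=R(m_j,m_{j+1})+o(1)$. Hence
$$|P_{j+1}R(m_j,m_{j+1})|\le\eta+o(1), \tag{15}$$
where the error tends to zero in $L^2$.

Call a step *long* if $|\Delta_j|>\eta^{1/4}$, and let $p_j$ be the probability of this event. Then $\sum_jp_j\le\eta^{-1/2}$.

For the other steps, (G1) bounds the remainder by $C\sqrt D|\Delta_j|^{k+1}$ with probability $1-o(1)$. Since $k\ge2$, their total expected contribution is at most $(C\eta^{1/4}+o(1))\sqrt D$.

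For a long step, let $X$ be the pair of points nearest to $(m_j,m_{j+1})$ in a fixed $\eta$-net of the ball, and put $w=R(X)$. Otherwise, give $X$ a null value and put $w=0$. By (15),
$$\mathrm{Ent}(X)\le\log2+Cp_jD\log(1/\eta),\qquad\mathbb E|P_{j+1}w|^2\le C\eta^2p_j+o(1).$$
In Lemma 10(b) we have $\mathbb EG_0(w)=0$, because $w$ is a function of $X$. Cauchy–Schwarz gives
$$\mathbb EG(w)\le Cp_j\,\eta\sqrt{D\log(1/\eta)}+o(\sqrt D).$$
By (G1), rounding to the net costs at most $(Cp_j\eta+o(1))\sqrt D$. Summing over both kinds of step,
$$\sum_j\mathbb EG(R(m_j,m_{j+1}))\le(C\eta^{1/4}+o(1))\sqrt D, \tag{16}$$
with $C$ independent of $\eta$.

#### 4.3.4 The local terms

Divide the unit ball of $\mathbb R^b$ into cells of diameter $\epsilon$. Let $\tau_j(i)$ list the cells containing the site-$i$ components of $\sqrt Dm_1,\dots,\sqrt Dm_j$. Let $\Pi_j$ be the projection that averages over the resulting classes. Put $\bar m_0=0$, and $\bar m_j=\Pi_jx$ for $j\ge1$.

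For a uniformly random site, these types and the labels of $x$ form a plan started from the origin, once we append a final stage revealing the label. Its centres are the $\bar m_j$. Denote its random data by $(\zeta_j,\nu_j)$.

The projection $\Pi_j$ is $\mathcal F_j$-measurable and has bounded rank. Lemma 6(b) therefore gives $|\bar m_j-m_j|\le\epsilon+o(1)$. Write $\bar\Delta_j=\bar m_{j+1}-\bar m_j$. By (G1), replacing $\Xi_{m_{j-1},m_j}(\Delta_j)$ by
$$\bar\Xi_j=\Xi_{\bar m_{j-1},\bar m_j}(\bar\Delta_j)$$
changes the expected gain by at most $(C\epsilon+o(1))\sqrt D$.

For $j\ge1$, add to $\mathcal F_j$, as advice, the label counts of $x$ in each class. Let $X$ consist of these counts and the assignment $\tau_j$. It determines $\bar m_{j-1}$ and $\bar m_j$, and its entropy is at most $CKD\log(1/\epsilon)$. Apply Lemma 10(b). For $j=0$, simply take $G_0=G$ and $d=d'=0$.

The vector $\bar\Xi_j$ is a polynomial in $\bar\Delta_j$ without constant term. Moreover, $\bar\Delta_j$ is within $2\epsilon+o(1)$ of the unpredictable vector $\Delta_j$. By Lemma 6(a), the conditional mean of $\bar\Xi_j$ given the enlarged record has $L^2$ norm at most $C\epsilon+o(1)$. Hence
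$$\mathbb E\langle d+d',\bar\Xi_j\rangle\le\big(C\epsilon\sqrt{K\log(1/\epsilon)}+o(1)\big)\sqrt D.$$

Given $X$, the field $\Delta\mapsto G_0(\Xi_{\bar m_{j-1},\bar m_j}(\Delta))$ has covariance $\zeta_j$ by (9). The vector $\bar\Delta_j$ is a configuration of $\nu_j$, and there are only polynomially many possible laws $\nu_j$. Gaussian concentration over these possibilities gives
$$\mathbb EG_0(\bar\Xi_j)\le\sqrt D\,\mathbb E\Gamma_D(\zeta_j,\nu_j)+o(\sqrt D).$$

The appended stage has $\Gamma_D\ge0$. By Proposition 4, the sum over $j$ of these bounds is at most $(E_k+o(1))\sqrt D$. Letting $D\to\infty$ and then $\epsilon\to0$, and using (14) and (16), we obtain
$$\limsup D^{-1/2}\mathbb Ef(x)\le E_k+C\eta^{1/4}.$$
Letting $\eta\to0$ proves Proposition 9. ∎

### 4.4 Final bound

**Proof of Theorem 1.** Propositions 5 and 7 give $\liminf V_D(T)\ge E_k$. Proposition 9 gives the reverse inequality, for arbitrary linear measurements.

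Removing the terms of degree above $k$ lowers $D^{-1/2}\mathbb E\max f$ by at most $(2\log B\sum_{p>k}c_p)^{1/2}$. By (3), with $\beta\to\infty$, the truncated model has a limiting maximum. It equals the inner infimum of (2) for the partition $(0,1)$. Letting the truncation degree grow shows that OPT exists. The same comparison gives the stated bound on $\mathrm{OPT}-E_k$.

Each play can be viewed as the output of an algorithm with budget at most $T$. This gives the lower bound on cumulative regret. For the upper bound, search with $\lfloor\sqrt{TD^k}\rfloor=o(T)$ plays and then repeat the output. The search phase costs $o(T\sqrt D)$ by (G1). ∎

#### 4.4.1 Influence of the kernel width

**Proof of Theorem 2.** The function $H_A$ is concave, and hence continuous on $(0,\infty)$. By Carathéodory's theorem, it is unchanged if $\tau$ is replaced by an arbitrary $\sigma$-field. Fix a small $\epsilon>0$.

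*Upper bound.* Take any partition and a system satisfying (11). Let $j$ be the first index with $q_j\ge1-y-\epsilon$. If $j\ge1$, then
$$\theta_j\le\xi'_{q_{j-1}}(1)=s^{-2}\,\mathbb P\big(\mathrm{Poisson}((1-q_{j-1})/s^2)\le k-1\big).$$
This tends to zero uniformly over partitions. So $\mathbb E\langle W_{\theta_j},a\rangle\le\sqrt{b\theta_j}\to0$.

Let $p$ be the law of $a$ given $\mathcal F_{\theta_j}$. Since $Q(\theta_j)\ge q_j$, its expected entropy is at most $H_A(y+\epsilon)$. Apply (4) conditionally from time $\theta_j$, with constant $\gamma=\beta$, control $\alpha$, and
$$\psi(h)=\beta^{-1}\log\sum_{a'}p(a')e^{\beta\langle h,a'\rangle}\ge\langle h,a\rangle+\beta^{-1}\log p(a).$$
The labels are unit vectors, so $\mathcal C_\gamma\psi(0)=\beta(\Theta-\theta_j)/2$. It follows that
$$\mathbb E\langle W_\Theta-W_{\theta_j},a\rangle\le\frac{H_A(y+\epsilon)}\beta+\frac\beta2\int_{\theta_j}^\Theta(1-Q).$$
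By (11), the integral is at most $\int_0^\Theta(1-u)$. Since $u(\theta)\le q$ implies $\theta\le\xi'(q)$, this is at most $\int_0^1\xi'\le1$. Optimising $\beta$ gives $\limsup E_k\le\sqrt{2H_A(y+\epsilon)}$.

*Lower bound.* Take $(\tau,a)$ with $0<\delta=\mathbb E|a-\mathbb E[a\mid\tau]|^2\le y-\epsilon$. Use the one-stage plan $\tau_0=\tau$, $\tau_1=(\tau,a)$.

For $|t|\le\delta$, the Taylor error in $\zeta_0(t)$ is at most $\mathbb P(\mathrm{Poisson}(\delta/s^2)>k)$, which tends to zero. Thus $\zeta_0(\delta)\to1$, while $\zeta_0\to0$ uniformly on $[-\delta,\delta-\kappa]$ for every $\kappa>0$.

Greedy packing gives $\exp(D(\mathrm{Ent}(a\mid\tau)-\epsilon))$ configurations that differ pairwise at a fixed positive fraction of the sites. Their inner products are at most $\delta-\kappa$ for some $\kappa>0$. The Sudakov–Fernique inequality then gives
$$\liminf_{s\to0}\liminf_D\Gamma_D(\zeta_0,\nu_0)\ge\sqrt{2(\mathrm{Ent}(a\mid\tau)-\epsilon)_+}.$$
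By Propositions 7 and 9, the same lower bound holds for $E_k$. Optimise over $(\tau,a)$ and let $\epsilon\to0$.

Finally, $H_A(y)=\log B$ for $y\ge1$, and $E_k\le\mathrm{OPT}\le\sqrt{2\log B}$. Hence $\mathrm{OPT}\to\sqrt{2\log B}$. ∎

## 5. Discussion

We relate (2) to the known variational formulas, and then state what remains open.

### 5.1 Comparison with the Parisi formulas

The supremum in (2) expresses a trade-off. Adding a partition point lets the algorithm expand the reward around a new centre, where components of higher degree become visible. It also commits the algorithm to that centre, and this allows $\gamma$ to decrease there.

If $\xi$ has degree at most $k$, expanding again reveals nothing new. The trivial partition is then best, and (2) is the Parisi formula. As the partition becomes fine, the monotonicity constraint formally disappears, and one recovers the functional of El Alaoui et al. (2021).

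Proposition 9 requires no stability of the algorithm. An algorithm may use the low-order bits of one measurement to choose between distant paths. The observer absorbs such choices through its advice, and (12) limits what they can gain.

### 5.2 Limits and possible extensions

**Other budgets.** For $T=O(D^2)$, our results give only the upper bound $E_2$. The restriction $k\ge2$ is needed to sum the remainders of the short steps. We also do not describe the transitions at $T\asymp D^k$, or the rate of convergence in $D$.

**Computation.** For a given accuracy, Algorithm 1 uses a bounded number of batches, but it maximises over exponentially many refinements. Theorem 1 concerns the number of plays, and we do not claim that $E_k$ can be reached in polynomial time.

### 5.3 Conclusion and future work

We have determined the leading-order Bayes regret of GP search in labelled trees, for every fixed label set and every budget $T=D^\alpha$ with non-integer $\alpha>2$. It depends on $\alpha$ only through its integer part. Natural next questions are the shape of the transitions, and whether an upper-confidence rule can attain these values.
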